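# The Exact Stepsize Limit and Asymptotic Complexity of MURANA with Slowly Learned Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** MURANA is a template for variance-reduced proximal gradient methods. Its guarantee depends on its random operators through an average gain $\omega$, an offset $\zeta$, and two further gains $\omega_{\mathcal U}$ and $\omega_{\mathcal R}$. We determine how far this guarantee can be improved. We consider smooth convex components with a strongly convex average, constant parameters, and mean-square convergence in the worst case over all operators with the given gains.

Fix $\omega>0$, $\zeta$ and $\omega_{\mathcal R}$, and let $1\ll\omega_{\mathcal U}\ll\kappa$, where $\kappa$ is the condition number. The best-tuned iteration complexity is then asymptotic to
$$\tfrac14(1+\omega_{\mathcal R})\big(\omega+\max(1-\zeta,0)\big)\,\kappa\log(1/\epsilon),$$
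which is 4 to 16 times smaller than the known bound. As $\omega_{\mathcal U}\to\infty$, we also find the exact stepsize limit for every relaxation of the control-variate update. The hard instances are built from squared distances to two cones. Finally, we show that the original stepsize condition, which must serve every $\omega_{\mathcal U}$, is optimal if and only if $\zeta=0$ or $\zeta\ge 1/2$. We give its optimal replacement when $\omega\ge 1/4$ or $\zeta=\omega$.

## 1 Introduction

The problem studied here is
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ R(x)+F(x),\qquad F:=\frac1M\sum_{m=1}^M F_m. \tag{1}$$
The $F_m$ are convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $R$ is proper, closed and convex. We write $x^\star$ for the solution, $\kappa:=L/\mu$, and $|\cdot|$ for the Euclidean norm.

### 1.1 The known guarantee

Condat and Richtárik (2022) introduced MURANA to treat sampling, compression and partial participation in one analysis. It contains SAGA (Defazio et al., 2014), L-SVRG (Hofmann et al., 2015; Kovalev et al., 2020) and DIANA (Mishchenko et al., 2019). In the notation recalled in Section 2.1, their Theorem 1 gives linear convergence when
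$$\gamma<\frac{2}{L\Lambda_{\rm CR}},\qquad \Lambda_{\rm CR}:=4\omega+\max(1-2\zeta,0). \tag{2}$$
For large $\kappa$, the best complexity it yields is asymptotic to $(1+\omega_{\mathcal R})\Lambda_{\rm CR}\,\kappa\log(1/\epsilon)$.

The factor 4 and the offset term come from Young's inequality. A further factor is lost when one inner product is split between strong convexity and cocoercivity. We ask **what the best guarantee is that the four numbers $\omega,\zeta,\omega_{\mathcal U},\omega_{\mathcal R}$ can provide**.

### 1.2 Sharp bounds for randomized methods

For SAGA, (2) reads $\gamma<1/(2L)$. The same range appears in Hu et al. (2017) and Morin and Giselsson (2019). The latter give numerical evidence that it is tight for cocoercive operators, using averaged rotations, which are not gradients. Mulayoff and Michaeli (2023) find the exact mean-square stability threshold of linearized SGD, and Berg Thomsen et al. (2026) give tight analyses of error feedback. The lower bounds of He et al. (2023) apply to broad classes of compressed methods, up to constants, and do not locate the limits of a given method.

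Later algorithms replace the product of the uplink and downlink variances by a sum (Gruntkowska et al., 2023), or accelerate in $\kappa$ (Tyurin and Richtárik, 2023; Condat et al., 2026). The last of these papers still lists the original bound for MURANA. We know of no published exact stepsize limit or complexity constant for this template.

### 1.3 Contributions

Let $\lambda$ be the stepsize of the control variates, and call $\nu:=\lambda(1+\omega_{\mathcal U})$ their relaxation. The standard choice is $\nu=1$. All our results concern constant parameters and mean-square convergence.

- For each $\nu\in(0,2)$, we find the exact worst-case stepsize limit $2/(L\Lambda(\nu))$ as $\omega_{\mathcal U}\to\infty$. Below it, and for large $\kappa$, the noise costs nothing to first order in the rate (Theorem 1). Above it, MURANA can diverge with two functions and no regularizer (Theorem 2).
- We deduce the exact leading constant of the complexity for $1\ll\omega_{\mathcal U}\ll\kappa$, both for $\nu=1$ and for the best $\nu$ (Corollary 1).
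- We show that (2), as a condition valid for every $\omega_{\mathcal U}$, is optimal exactly when $\zeta=0$ or $\zeta\ge1/2$. We enlarge it in all other cases, optimally if $\omega\ge1/4$ or $\zeta=\omega$ (Theorem 3).

The upper bounds apply to every instance of MURANA. The lower bounds concern the template: a particular instance, such as SAGA, may tolerate larger stepsizes than its gains can certify.

## 2 Limits of the MURANA framework

### 2.1 Operators and algorithm

MURANA uses unbiased random operators $\mathcal C_m^k$, $\mathcal U_m^k$ and $\mathcal R^k$. Those of iteration $k$ are independent of the past, and $\mathcal R^k$ is independent of all the others. For all $v,v_1,\dots,v_M\in\mathbb R^d$,
$$\mathbb E|\mathcal U_m^k(v)-v|^2\le\omega_{\mathcal U}|v|^2,\qquad \mathbb E|\mathcal R^k(v)-v|^2\le\omega_{\mathcal R}|v|^2,$$
$$\mathbb E\Big|\frac1M\sum_m\big(\mathcal C_m^k(v_m)-v_m\big)\Big|^2\le\frac{\omega}{M}\sum_m|v_m|^2-\zeta\Big|\frac1M\sum_m v_m\Big|^2. \tag{3}$$
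Here $\omega$, denoted $\omega_{\rm av}$ in the original paper, is the **average gain**, and $\zeta\in[0,\omega]$ is the **offset**. We assume $\omega>0$ throughout and set $w:=\omega-\zeta$.

Given $\gamma,\lambda,\rho>0$ and initial vectors $x^0,h_1^0,\dots,h_M^0$, the algorithm iterates
$$\begin{aligned}
e_m^k&:=\nabla F_m(x^k)-h_m^k, &\qquad \tilde x^{k+1}&:=\operatorname{prox}_{\gamma R}\Big(x^k-\frac\gamma M\sum_m\big(h_m^k+\mathcal C_m^k(e_m^k)\big)\Big),\\
h_m^{k+1}&:=h_m^k+\lambda\,\mathcal U_m^k(e_m^k), & x^{k+1}&:=x^k+\rho\,\mathcal R^k(\tilde x^{k+1}-x^k).
\end{aligned}$$

We define the **worst-case rate**
$$c_{\rm wc}(\gamma,\lambda,\rho):=\sup\ \limsup_{k\to\infty}\big(\mathbb E|x^k-x^\star|^2\big)^{1/k}.$$
The supremum runs over all $M$, $d$, problems (1), operators and initial vectors compatible with $L$, $\mu$ and the four gains.

### 2.2 Two stepsize constants

For $\nu\in[0,2)$, define
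$$\Lambda(\nu):=\min_{\sigma>\omega/(2-\nu)}\max\Big\{1+w+\nu\sigma,\ \frac{\sigma^2}{(2-\nu)\sigma-\omega}\Big\}, \tag{4}$$
$$\bar\Lambda:=\min_{\sigma>\omega}\max\Big\{1+\frac{\sigma^2}{\sigma-w},\ \frac{\sigma^2}{\sigma-\omega}\Big\}. \tag{5}$$
The first constant governs small $\lambda$. The second covers all $\lambda\le1/(1+\omega_{\mathcal U})$.

**Proposition 1 (Values of the constants).**

(i) We have $\Lambda(0)=\lim_{\nu\to0}\Lambda(\nu)=\omega+\max(1-\zeta,0)$, and
$$\Lambda(1)=\begin{cases}\dfrac{(1+\omega-\zeta)^2}{1-\zeta}&\text{if }\omega+\zeta<1,\\[2mm] 4\omega&\text{otherwise.}\end{cases}$$

(ii) We have $4\omega\le\Lambda(1)\le\bar\Lambda\le\Lambda_{\rm CR}$. If $\zeta=\omega$, then $\bar\Lambda=\Lambda(1)$. Moreover, $\bar\Lambda=\Lambda_{\rm CR}$ if and only if $\zeta=0$ or $\zeta\ge1/2$.

(iii) For $\nu\in(0,2)$, there are $q\in[0,1)$ and $E>\sqrt{1-q}$ such that
$$(2-\nu)E^2=\nu q+2E\sqrt{1-q},\qquad (1+w)q+\omega E^2=\Lambda(\nu).$$

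The proof is in Appendix A.

### 2.3 Convergence and divergence results

Set $Z:=|x^0-x^\star|^2+\frac1{L^2M}\sum_m|h_m^0-\nabla F_m(x^\star)|^2$.

**Theorem 1 (Linear convergence below the limit).** Let $\nu\in(0,2)$, $\eta\in(0,1)$ and
$$0<\gamma<\frac{2}{L\Lambda(\nu)}.$$
There are $\tau,C>0$, depending only on $\omega,\zeta,\nu,\gamma L$ and $\eta$, with the following property. If $\rho\le\frac1{1+\omega_{\mathcal R}}$ and $\lambda\le\min\big\{\frac{\nu}{1+\omega_{\mathcal U}},\tau\rho\big\}$, then for every $k\ge0$,
$$\mathbb E|x^k-x^\star|^2\le C\,\frac\rho\lambda\,c^kZ,\qquad c:=1-2(1-\eta)\gamma\min\{\rho\mu,\ \tau\lambda L\}.$$

The proof, in Appendix B, compares the iterates with their own slow exponential averages. It uses the classical multiplier inequality of Zames and Falb (1968), in a discounted form like that of Lessard et al. (2016).

**Theorem 2 (Divergence above the limit).** Fix $\omega,\zeta,\omega_{\mathcal R}$, $\nu\in[0,2)$ and $\eta>0$. There are $\omega_0$ and $\kappa_0$ such that, if $\omega_{\mathcal U}\ge\omega_0$, $\kappa\ge\kappa_0$ and
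$$\gamma\rho(1+\omega_{\mathcal R})\ge\frac{2(1+\eta)}{L\Lambda(\nu)},$$
then $c_{\rm wc}(\gamma,\lambda,\rho)>1$. This holds for $\lambda=\nu/(1+\omega_{\mathcal U})$ if $\nu>0$, and for every $\lambda>0$ if $\nu=0$. The examples have $M=2$ and $R=0$, and their three families of operators are mutually independent.

The proof is in Appendix C. For $\nu>0$, the iterates have the form $(u,0)$, and the two gradients are $(qu,\pm b|u|)$. Their last coordinate depends on the size of the noise in $u$ but not on its direction. A control variate of the wrong sign therefore creates noise, and this noise pushes the gradient further away from that control variate.

An accuracy $\epsilon$ takes about $\log(1/\epsilon)/(1-c_{\rm wc})$ iterations. Accordingly, let
$$T_{\rm std}:=\frac1{1-\inf_{\gamma,\rho}c_{\rm wc}\big(\gamma,\frac1{1+\omega_{\mathcal U}},\rho\big)},\qquad T_{\rm opt}:=\frac1{1-\inf_{\gamma,\lambda,\rho}c_{\rm wc}(\gamma,\lambda,\rho)}.$$

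**Corollary 1 (Exact asymptotic complexity).** Fix $\omega,\zeta,\omega_{\mathcal R}$. As $\omega_{\mathcal U}\to\infty$ and $\kappa/\omega_{\mathcal U}\to\infty$,
$$T_{\rm std}\sim\tfrac14(1+\omega_{\mathcal R})\Lambda(1)\,\kappa,\qquad T_{\rm opt}\sim\tfrac14(1+\omega_{\mathcal R})\big(\omega+\max(1-\zeta,0)\big)\kappa.$$

*Proof.* Apply Theorem 1 with $\lambda=\frac{\nu}{1+\omega_{\mathcal U}}$, $\rho=\frac1{1+\omega_{\mathcal R}}$ and $\gamma=\frac{2(1-\eta)}{L\Lambda(\nu)}$. Eventually $\lambda\le\tau\rho$ and $\rho\mu\le\tau\lambda L$, so $1-c=4(1-\eta)^2\rho/(\Lambda(\nu)\kappa)$. Taking $\nu=1$, or $\nu$ arbitrarily small, gives the upper bounds.

For the lower bounds, $F_m=\frac\mu2|\cdot|^2$ with $R=0$ and identity operators shows that $1-c_{\rm wc}\le2\gamma\rho\mu$. Theorem 2, with $\nu=1$ or $\nu=0$, bounds $\gamma\rho$ whenever $c_{\rm wc}<1$. Finally, let $\eta\to0$. ∎

In this regime, the original complexity exceeds $T_{\rm opt}$ by the factor $4\Lambda_{\rm CR}/\Lambda(0)\in[4,16]$. No analysis of the template can remove the product $(1+\omega_{\mathcal R})\,\omega$. With the standard $\lambda$, **the offset has no effect on the leading term once $\omega\ge1$**.

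The constant $\Lambda(0)$ is the one obtained by freezing each $h_m$ at the unknown vector $\nabla F_m(x^\star)$, as in SGD-star (Gorbunov et al., 2020). With a small relaxation, learning these vectors is therefore asymptotically free.

Quadratic functions with independent operators do not reveal the limit in general.

**Proposition 2 (Quadratics allow larger stepsizes).** Suppose that the $F_m$ are quadratic, $R=0$, and the $\mathcal U_m^k$ are independent of the $\mathcal C_m^k$. Let $\rho\le1/(1+\omega_{\mathcal R})$ and $\nu=\lambda(1+\omega_{\mathcal U})<2$. Then $\sum_k\mathbb E|x^k-x^\star|^2<\infty$ whenever
$$\gamma L\Big(1+\frac{4\omega}{(2-\lambda)(2-\nu)}\Big)<2.$$

The proof is in Appendix D. For $\nu=1$, small $\lambda$ and large $\omega$, this range is almost twice the worst-case range.

The divergence in Theorem 2 is in mean square and may be carried by rare events. It becomes typical over any prescribed finite horizon if one takes a direct sum of enough independent copies. The gains are unchanged, and the law of large numbers applies to $|x^k|^2$.

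### 2.4 The stepsize limit without a smallness condition on $\lambda$

We now return to the full parameter range of the original theorem.

**Theorem 3 (Uniform stepsize limit).**

(a) If $\lambda\le\frac1{1+\omega_{\mathcal U}}$, $\rho\le\frac1{1+\omega_{\mathcal R}}$ and $\gamma<\frac2{L\bar\Lambda}$, then $c_{\rm wc}(\gamma,\lambda,\rho)<1$.

(b) Suppose that $\omega\ge1/4$ or $\zeta\in\{0,\omega\}$. For every $\gamma>\frac2{L\bar\Lambda}$, there are $\mu$, $\omega_{\mathcal U}$ and an instance with $R=0$, $\omega_{\mathcal R}=0$, $\rho=1$ and $\lambda=\frac1{1+\omega_{\mathcal U}}$ on which $\mathbb E|x^k-x^\star|^2$ does not tend to zero.

The proof is in Appendix E. With Proposition 1(ii), it shows that (2) can be enlarged exactly when $0<\zeta<1/2$. For $\zeta=0$ we have $\Lambda(1)<\bar\Lambda=1+4\omega$, so the smallness condition on $\lambda$ in Theorem 1 cannot be dropped.

## 3 Particular case: DIANA

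With independent compressors of relative variance $\omega_{\mathcal C}$, DIANA has $\omega=\omega_{\mathcal C}/M$, $\zeta=0$ and $\omega_{\mathcal U}=\omega_{\mathcal C}$. Fix these gains and $\omega_{\mathcal R}$, and let $\kappa\to\infty$. Theorem 1, with $\lambda$ tending to zero slowly enough, gives a complexity of at most
$$\big(\tfrac14+o(1)\big)(1+\omega_{\mathcal R})\Big(1+\frac{\omega_{\mathcal C}}M\Big)\kappa\log\frac1\epsilon .$$
This allows a regularizer and compressed broadcast. The original analysis gives $(1+\omega_{\mathcal R})(1+4\omega_{\mathcal C}/M)\,\kappa\log(1/\epsilon)$.

## 4 Particular cases: SAGA, L-SVRG and ELVIRA

The minibatch versions of these three methods have $\zeta=\omega\le1$. When $\omega\le1/2$, Theorem 3 enlarges their stepsize bound from $\frac{2}{(1+2\omega)L}$ to $\frac{2(1-\omega)}L$.

SAGA has $\omega=\zeta=1$ and $\omega_{\mathcal U}=M-1$. For $1\ll M\ll\kappa$, Theorem 1 gives the complexity $(1+o(1))\kappa\log(1/\epsilon)$, against $4\kappa\log(1/\epsilon)$ from the original analysis.

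The choice $\lambda=\nu/M$ replaces the sampled table entry by $(1-\nu)h_m^k+\nu\nabla F_m(x^k)$. Here (4) gives $\Lambda(\nu)=4/(2-\nu)^2$, so Theorem 1 covers every $\gamma<(2-\nu)^2/(2L)$ once $M$ is large enough. As $\nu\to0$ slowly enough, the complexity approaches $\frac\kappa4\log(1/\epsilon)$. In this regime, **damped SAGA matches the iteration count of proximal gradient descent with its best constant stepsize, including the leading constant, while using one component gradient per iteration**.

## 5 Conclusion

When the control variates are learned slowly, the gains and the relaxation determine the worst-case stepsize limit of MURANA exactly. For $1\ll\omega_{\mathcal U}\ll\kappa$, they also determine the leading term of its complexity. Three questions remain open here.

1. What is the uniform stepsize limit when $\omega<1/4$ and $0<\zeta<\omega$? Our results place it between $2/(L\bar\Lambda)$ and $2/(L\max\{\Lambda(1),1+4w\})$.
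2. What is the exact limit for a prescribed finite $\omega_{\mathcal U}$?
3. What is the leading constant when $\omega_{\mathcal U}$ and $\kappa$ are comparable?

## Appendix A. Proof of Proposition 1

Call the two terms in (4) $f_1$ and $f_2$. The function $f_1$ is nondecreasing. The function $f_2$ decreases from $+\infty$ to its minimum $4\omega/(2-\nu)^2$ at $\sigma_*:=2\omega/(2-\nu)$, and then increases. There are two cases:

- If $f_1(\sigma_*)\le f_2(\sigma_*)$, then $\Lambda(\nu)=4\omega/(2-\nu)^2$.
- Otherwise, $\Lambda(\nu)=f_1(\sigma)=f_2(\sigma)$ for some $\sigma<\sigma_*$.

**(i)** For $\nu=0$, this gives $\max(1+w,\omega)$. For $\nu<1$, the choice $\sigma=\omega$ gives
$$\Lambda(0)\le\Lambda(\nu)\le\max\{1+w+\nu\omega,\ \omega/(1-\nu)\},$$
which proves the limit. For $\nu=1$, the first case is $\omega+\zeta\ge1$. In the second, $\sigma=\omega(1+w)/(1-\zeta)$.

**(ii)** The inequality $4\omega\le\Lambda(1)$ follows from the minimum of $f_2$. Next, $\sigma^2/(\sigma-w)\ge\sigma+w$, with equality if $w=0$, which compares $\Lambda(1)$ and $\bar\Lambda$. Taking $\sigma=2\omega$ in (5) gives
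$$\bar\Lambda\le4\omega+\max\Big(1-\frac{4\omega\zeta}{\omega+\zeta},0\Big)\le\Lambda_{\rm CR}.$$
The last inequality is strict if $0<\zeta<\min(\omega,1/2)$. If $\zeta=\omega<1/2$, then $\bar\Lambda=1/(1-\omega)<1+2\omega=\Lambda_{\rm CR}$. Both constants equal $4\omega$ if $\zeta\ge1/2$, and $1+4\omega$ if $\zeta=0$.

**(iii)** In the first case, take $q=0$ and $E=2/(2-\nu)$. In the second, set $j:=\sigma/((2-\nu)\sigma-\omega)$, which exceeds $2/(2-\nu)$. Let $q\in(0,1)$ solve $\nu q=(1-q)j((2-\nu)j-2)$, and set $E:=j\sqrt{1-q}$. The first identity holds by construction. Adding $\sigma\big(\nu q+2E\sqrt{1-q}-(2-\nu)E^2\big)=0$ to $(1+w)q+\omega E^2$ gives $qf_1(\sigma)+(1-q)f_2(\sigma)=\Lambda(\nu)$. ∎

## Appendix B. Proof of Theorem 1

### Normalization and notation

Rescale so that $L=1$ and translate so that $x^\star=0$. Subtract from each $F_m$ its tangent at $0$, shift $h_m$ accordingly, and add the mean linear term to $R$. The iterates are unchanged. After adjusting a constant, $F_m\ge0=F_m(0)$ and $R\ge0=R(0)$.

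For a tuple $e=(e_m)_m$, write $|e|^2:=\frac1M\sum_m|e_m|^2$, $\bar e:=\frac1M\sum_me_m$ and $e_\perp:=(e_m-\bar e)_m$. Define
$$g^k:=(\nabla F_m(x^k))_m,\qquad \xi^k:=\frac1M\sum_m\mathcal C_m^k(e_m^k)-\bar e^k,\qquad \delta^k:=\tilde x^{k+1}-x^k,$$
$$z^k:=x^k+\delta^k,\qquad r^k:=-\delta^k-\gamma(\bar g^k+\xi^k)\in\gamma\,\partial R(z^k).$$
Conditionally on the past, $\xi^k$ is centered. By (3), its second moment is at most $w|\bar e^k|^2+\omega|e^k_\perp|^2$. Nonexpansiveness of the proximity operator and $\rho^2(1+\omega_{\mathcal R})\le\rho$ give
$$\mathbb E|x^{k+1}|^2\le\mathbb E\big[|x^k|^2-2\rho\gamma\langle\bar g^k,x^k\rangle+\rho\gamma^2(|\bar g^k|^2+|\xi^k|^2)\big]. \tag{6}$$
Cocoercivity and strong convexity give $\langle\bar g^k,x^k\rangle\ge\max(|g^k|^2,\mu|x^k|^2)$.

Let $\varepsilon>0$ be small, and set $\tau:=\varepsilon^3$. Constants in $O(\cdot)$, and the final choice of $\varepsilon$, depend only on $\omega,\zeta,\nu,\gamma,\eta$. By decreasing $\mu$, we may assume $\rho\mu\le\tau\lambda$. Set $\theta:=\varepsilon\lambda$ and $\chi:=1-c$. Since $\Lambda:=\Lambda(\nu)\ge1$, we have $\gamma<2$, and hence
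$$\lambda\le\varepsilon^3\rho,\qquad \chi\le4\varepsilon^2\theta,\qquad \mu\le\varepsilon^6.$$

For random sequences $y,y'$, set
$$[y,y']:=\sum_{k\ge0}c^{-k}\,\mathbb E\langle y^k,y'^k\rangle,\qquad \|y\|^2:=[y,y],\qquad (\Delta y)^k:=y^{k+1}-y^k.$$
Define the slow average $\hat y$ by $\hat y^0:=0$ and $\hat y^{k+1}:=(1-\theta)\hat y^k+\theta y^k$.

To make these sums finite, fix $K$ and replace all operators of index $k\ge K$ by the identity. This preserves the assumptions and does not affect $x^K$. For small $\varepsilon$ and $k\ge K$, we then have $|x^{k+1}|\le(1-\rho\gamma\mu)|x^k|$. The numbers $(1-\rho\gamma\mu)^2$, $1-\lambda$ and $1-\theta$ are all smaller than $c$, so every sum below converges. None of our bounds depends on $K$.

### Two tools

Telescoping gives
$$[\Delta y,y']+[y,\Delta y']+[\Delta y,\Delta y']=-\chi[y,y']-c\langle y^0,y'^0\rangle. \tag{7}$$
Call $y$ adapted if $y^k$ is determined before iteration $k$. For such $y$,
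$$[\Delta x,y]=\rho[\delta,y],\qquad [\Delta h,y]=\lambda[e,y],\qquad [\xi,y]=0.$$
Moreover, $\|\Delta x\|^2\le\rho\|\delta\|^2$ and $\|\Delta h\|^2\le\lambda\nu\|e\|^2$.

Next, let $f\ge0=f(0)$ be convex. Then $f(\hat y^{k+1})\le(1-\theta)f(\hat y^k)+\theta f(y^k)$, so
$$\sum_kc^{-k}\mathbb Ef(\hat y^k)\le\frac\theta{\theta-\chi}\sum_kc^{-k}\mathbb Ef(y^k).$$
In particular, $\|\hat y\|^2\le2\|y\|^2$. If $s^k\in\partial f(y^k)$, then $\langle s^k,y^k-\hat y^k\rangle\ge f(y^k)-f(\hat y^k)$ and $f(y^k)\le\langle s^k,y^k\rangle$. This gives the Zames–Falb inequality
$$[s,y-\hat y]\ge-\frac{\chi}{\theta-\chi}[s,y]. \tag{8}$$

Now set $p:=x-\hat x$, $v:=\hat g$, $a:=g-v$, and
$$D^2:=[\bar g,x]+[r,z]+\|h\|^2+\|\delta\|^2+\frac\theta\rho\|p\|^2+\frac Z\theta .$$
Every term is nonnegative. The sequences $g,h,e,\xi,\delta,r,v,a$ have norm $O(D)$. Since $\Delta p=\Delta x-\theta p$, we also have
$$\|p\|\le\sqrt{\rho/\theta}\,D,\qquad \|\Delta p\|\le2\sqrt\rho\,D,\qquad Z/\rho\le Z/\lambda\le\varepsilon D^2.$$
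Write $A\preceq B$ for $A\le B+O(\varepsilon)D^2$, and $A\approx B$ if also $B\preceq A$. We will show that all terms of $D^2$ except the last are $\preceq0$.

### Step 1: approximate orthogonality

Apply (7) to the pairs $(v,v)$, $(h,v)$ and $(h,h)$, using $\Delta v=\theta a$. Dividing by $\theta$, $\lambda$ and $\lambda$, respectively, gives
$$[a,v]\approx0,\qquad [e,v]\approx0,\qquad 0\preceq2[e,h]+\nu\|e\|^2 .$$
Since $h=v+a-e$, it follows that
$$(2-\nu)\|e\|^2\preceq2[a,e]. \tag{9}$$

For $y\in\{\bar h,\bar v\}$, applying (7) to $(p,y)$ gives
$$\rho[\delta,y]=(\theta-\chi)[p,y]-[p,\Delta y]-[\Delta p,\Delta y]-c\langle x^0,y^0\rangle .$$
The first two terms on the right are $O(\lambda\|p\|D)$, and the third is $O(\sqrt{\rho\lambda}\,D^2)$. Both $\lambda/\sqrt{\rho\theta}$ and $\sqrt{\lambda/\rho}$ are at most $\varepsilon$. Therefore
$$[\delta,\bar h]\approx0,\qquad[\delta,\bar v]\approx0. \tag{10}$$

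### Step 2: an upper bound on the injected energy

Define
$$J:=2[r,\delta]+\|\delta\|^2=-\|\delta\|^2-2\gamma[\delta,\bar g+\xi].$$
Let $\sigma$ attain (4). For $t\in\{w,\omega\}$, the quadratic form
$$Q_t(A,B):=\Lambda A^2-2\sigma AB+\big((2-\nu)\sigma-t\big)B^2$$
is positive semidefinite by (4). Also, $Q_w(1,1)=\Lambda-w-\nu\sigma\ge1$.

Pair $(A,B)$ with $(1,1)$ in the bilinear form of $Q_w$, and divide by $Q_w(1,1)$. The result has the form $(1-j)A+jB$ for a constant $j$. By Cauchy–Schwarz, its square is at most $Q_w(A,B)$.

Inequalities between quadratic forms extend to vectors of a Hilbert space. Put $\ell:=(1-j)\bar a+j\bar e$. Apply the last inequality to $(\bar a,\bar e)$ and $Q_\omega\ge0$ to $(a_\perp,e_\perp)$. Adding them and using (9), we obtain
$$\|\ell\|^2+\|\xi\|^2\le\Lambda\|a\|^2-\sigma\big(2[a,e]-(2-\nu)\|e\|^2\big)\preceq\Lambda\|a\|^2 .$$
Since $\bar g-\ell=(1-j)\bar v+j\bar h$, (10) gives
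$$J\approx-\|\delta\|^2-2\gamma[\delta,\ell+\xi]\le\gamma^2\big(\|\ell\|^2+\|\xi\|^2\big)\preceq\gamma^2\Lambda\|a\|^2. \tag{11}$$

### Step 3: a lower bound on the injected energy

We first show that $\hat\delta$ is small. The sequence $n:=\hat\delta-(\theta/\rho)p$ satisfies
$$n^{k+1}=(1-\theta)n^k-\frac\theta\rho\big(x^{k+1}-x^k-\rho\delta^k\big),\qquad n^0=-\frac\theta\rho x^0 .$$
The last term of the recursion is conditionally centered, with second moment at most $(\theta^2/\rho)\mathbb E|\delta^k|^2$. Summing gives $\|n\|^2\le(\theta/\rho)(\|\delta\|^2+Z/\rho)$. Hence $\|\hat\delta\|=O(\sqrt{\theta/\rho}\,D)$ and $[r,\hat\delta]\approx0$.

Apply (7) to $(p,p)$. Using $\chi\le\theta$ and $\|\Delta p\|^2/\rho\preceq\|\delta\|^2$, we get
$$\frac\theta\rho\|p\|^2\preceq2[\delta,p]+\|\delta\|^2=J-2\gamma[\bar g,p]-2[r,z-\hat z]-2[r,\hat\delta].$$
The equality uses $\delta=-\gamma(\bar g+\xi)-r$ and $p=z-\hat z-\delta+\hat\delta$.

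Inequality (8) for $\gamma R$ gives $0\preceq[r,z-\hat z]$. A convex 1-smooth function $F_m$ is the Moreau envelope of a proper closed convex function $f_m$, and $\nabla F_m(x)\in\partial f_m(x-\nabla F_m(x))$ (Bauschke and Combettes, 2017, Chapter 18). Here $f_m\ge0=f_m(0)$. Applying (8) to $f_m$ and the sequence $x-g_m$, and averaging over $m$, gives $[g,a]\preceq[\bar g,p]$. Finally, $[g,a]\approx\|a\|^2$ by Step 1. Thus
$$\frac\theta\rho\|p\|^2+2\gamma\|a\|^2\preceq J. \tag{12}$$

### Step 4: conclusion

Since $\gamma\Lambda<2$, (11) and (12) imply that $\|a\|^2$, $(\theta/\rho)\|p\|^2$ and $J$ are all $\approx0$. By (9), $\|e\|^2\approx0$, and therefore $\|\xi\|^2\approx0$.

Apply (7) to $(x,x)$. We have
$$2[\delta,x]+\|\delta\|^2=J-2\gamma[\bar g,x]-2[r,z],\qquad \chi\|x\|^2\le2(1-\eta)\rho\gamma[\bar g,x].$$
Consequently,
$$2\eta\gamma[\bar g,x]+2[r,z]\le J+Z/\rho\preceq0 .$$
It follows that $\|g\|^2\approx0$ and $\|h\|^2=\|g-e\|^2\approx0$. The definition of $J$ and Young's inequality then give $\|\delta\|^2\approx0$.

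We have proved $D^2\le Z/\theta+O(\varepsilon)D^2$. For small enough $\varepsilon$, this gives $\varepsilon D^2\le2Z/\lambda$. Unrolling (6), we conclude that
$$c^{-K}\mathbb E|x^K|^2\le Z+c^{-1}\rho\gamma^2\big(\|\bar g\|^2+\|\xi\|^2\big)=O(\rho/\lambda)\,Z .\qquad∎$$

## Appendix C. Proof of Theorem 2

### Reduction

Take $R=0$. If $\gamma\rho L>2$, then $F_m=\frac L2|\cdot|^2$ with identity operators already diverges.

Otherwise, it suffices to construct a divergent instance with $L=1$, strong convexity constant $\mu_0$, and $\gamma\rho$ equal to some
$$s\le\frac{2(1+\eta)}{(1+\omega_{\mathcal R})\Lambda(\nu)},$$
where $s$ and $\mu_0$ do not depend on $\omega_{\mathcal U}$. Indeed, multiply the functions and control variates by $s/(\gamma\rho)\in[sL/2,L]$. Our operators are positively homogeneous, so the same iterates arise for the given parameters. The rescaled problem is admissible when $\kappa\ge2/(s\mu_0)$.

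### The functions

Index the two functions by $\pm$, and write $x=(u,v)\in\mathbb R^n\times\mathbb R$. Let $q\in(0,1)$ and $0<b<\sqrt{q(1-q)}$. Set
$$\mu_0:=q-\frac{b^2}{1-q},\qquad q_0:=\frac{q-\mu_0}{1-\mu_0},\qquad K_\pm:=\big\{(u,v):\ \pm\sqrt{q_0}\,v\ge\sqrt{1-q_0}\,|u|\big\}.$$
With $\Pi_\pm$ the projection onto the cone $K_\pm$, define
$$F_\pm(x):=\frac{1-\mu_0}2|\Pi_\pm x|^2+\frac{\mu_0}2|x|^2.$$
The function $\frac12|\Pi_\pm x|^2$ is half the squared distance to the polar cone. It is therefore convex and 1-smooth, with gradient $\Pi_\pm$. So $F_\pm$ is 1-smooth and $\mu_0$-strongly convex, with minimizer $0$. Since $\Pi_\pm(u,0)=(q_0u,\pm\sqrt{q_0(1-q_0)}\,|u|)$,
$$\nabla F_\pm(u,0)=(qu,\ \pm b|u|). \tag{13}$$

### The operators

At each iteration, draw the following independently:

- two Haar-distributed orthogonal $n\times n$ matrices $H$ and $H'$;
- a uniform unit vector $S\in\mathbb R^n$;
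- a variable $B$ equal to $1+\omega_{\mathcal U}$ with probability $1/(1+\omega_{\mathcal U})$, and to $0$ otherwise.

Define
$$\mathcal C_\pm(u,v):=\big(u+\sqrt w\,Hu\pm\sqrt\omega\,vS,\ v\big),\qquad \mathcal R(u,v):=\big(u+\sqrt{\omega_{\mathcal R}}\,H'u,\ v\big),$$
$$\mathcal U_\pm(u,v):=\big(u,\ v\mp(B-1)|(u,v)|\big).$$
These operators are unbiased, and $\mathcal U_\pm$ and $\mathcal R$ have the required gains. For arbitrary inputs $(u_\pm,v_\pm)$, the left side of (3) equals $w|\frac{u_++u_-}2|^2+\omega(\frac{v_+-v_-}2)^2$, so (3) holds.

The iteration preserves states of the form $x=(u,0)$, $h_\pm=(f,\mp y)$. Put $N:=|u|$ and $\pi:=bN+y$, so that $e_\pm=(qu-f,\pm\pi)$. With a prime denoting the next state,
$$\begin{aligned}
u'&=(1-sq)u-s\xi-s\sqrt{\omega_{\mathcal R}}\,H'(qu+\xi),\qquad \xi:=\sqrt w\,H(qu-f)+\sqrt\omega\,\pi S,\\
f'&=(1-\lambda)f+\lambda qu,\qquad y'=y-\lambda\pi+\lambda(B-1)|e|.
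\end{aligned}$$
Until the end of the one-step estimates, expectations are conditional on the current state.

Expanded, $u'$ is a sum of six vectors of deterministic lengths. For any two nonzero ones, the cosine of their angle is distributed as one coordinate of $S$. Hence
$$G^2:=\mathbb E|u'|^2=\big((1-sq)^2+s^2q^2\omega_{\mathcal R}\big)N^2+s^2(1+\omega_{\mathcal R})\big(w|qu-f|^2+\omega\pi^2\big), \tag{14}$$
and $\mathbb E\big||u'|^2-G^2\big|\le5G^2/\sqrt n$. It follows that
$$\mathbb E|u'|\ge(1-5/\sqrt n)\,G. \tag{15}$$

### The case $\nu>0$

Start from Proposition 1(iii). Decrease $E$ slightly, and then perturb the other quantities. We obtain $q\in(0,1)$, $0<z<\sqrt{1-q}$ and $E>z$ with
$$(2-\nu)E^2<\nu q+2Ez,\qquad \Lambda':=(1+w)q+\omega E^2>\frac{\Lambda(\nu)}{1+\eta}. \tag{16}$$
Choose
$$b:=z\sqrt q,\qquad t:=\frac1{\sqrt q\,(E-z)},\qquad s:=\frac2{(1+\omega_{\mathcal R})\Lambda'}.$$
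Constants below do not depend on $n$ or $\lambda$.

Let $G_0(N,y)$ be the value of $G$ when $f=0$. It is convex and positively homogeneous. The choice of $s$ gives $G_0(t,1)=t$, and $a_0:=\partial_yG_0(t,1)$ is positive. The tangent inequality at $(t,1)$ is therefore
$$G_0(N,y)-N\ge\frac{a_0}t(ty-N). \tag{17}$$

Consider the convex quadratic polynomial
$$P(X):=\nu\big(q^2X^2+(bX+1)^2\big)-2(bX+1).$$
The first inequality in (16) says that $P(t)>0$. Since $P(0)<0$, we also have $P'(t)>0$. Set $A_1:=tP'(t)/a_0$.

For $\lambda\le\min(1,sq/2)$, define $\tilde f:=f+\frac{\lambda q}{sq-\lambda}u$. This choice gives $\mathbb E\tilde f'=(1-\lambda)\tilde f$. With $y_+:=\max(y,0)$ and a constant $A_2$ to be chosen, set
$$V:=y_+^2+\lambda A_1Ny_+-A_2|\tilde f|^2,\qquad \Sigma:=N^2+y^2+|\tilde f|^2 .$$

Suppose that $y>0$. We estimate the three terms of $V$, using $|f-\tilde f|=O(\lambda N)$.

First, $y'\ge-2\lambda|e|$ and $\lambda^2\omega_{\mathcal U}=\lambda(\nu-\lambda)$. Thus
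$$\begin{aligned}
\mathbb E(y'_+)^2-y^2&\ge\lambda(\nu|e|^2-2y\pi)-O(\lambda^2\Sigma)\\
&\ge\lambda y^2P(N/y)-O\big(\lambda|\tilde f|\sqrt\Sigma+\lambda^2\Sigma\big).
\end{aligned}$$

Second, $u'$ and $y'$ are independent, $\mathbb Ey'_+\ge y-\lambda\pi$, and $G\ge G_0-O(|f|)$. By (15) and (17),
$$\mathbb E[N'y'_+]-Ny\ge\frac{a_0}t\,y(ty-N)-O\big(|\tilde f|\sqrt\Sigma+(\lambda+n^{-1/2})\Sigma\big).$$

Third, $\mathbb E|\tilde f'|^2\le(1-\lambda)|\tilde f|^2+O(\lambda^2\Sigma)$.

Taylor's formula gives
$$y^2P(N/y)+P'(t)\,y(ty-N)=P(t)y^2+\nu(q^2+b^2)(N-ty)^2=:W(N,y),$$
and $W$ is positive definite. Combining the three estimates,
$$\frac{\mathbb EV'-V}\lambda\ge W(N,y)+A_2|\tilde f|^2-O\big(|\tilde f|\sqrt\Sigma\big)-O\big((1+A_2)\lambda+n^{-1/2}\big)\Sigma .$$
Choose first $A_2$ large, then $n$ large, and then $\omega_0$ large, so that $\lambda$ is small. The right side is then at least $2\epsilon_0\Sigma$ for some $\epsilon_0>0$, and $V\le2\Sigma$.

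Since $V>0$ implies $y>0$, in every state we have
$$\mathbb E\max(V',0)\ge(1+\epsilon_0\lambda)\max(V,0).$$
Start from $|u^0|=1$, $f^0=0$ and $y^0=1$, for which $V^0>0$ when $\lambda$ is small. Whenever $V>0$, we have $V=O(\pi^2)$, while (14) gives $G^2\ge s^2\omega\pi^2$. So $\mathbb E|x^k|^2$ grows exponentially.

### The case $\nu=0$

Choose $q\in(0,1)$ with $(1+w)q+\omega(1-q)>\Lambda(0)/(1+\eta)$, and set $s:=\frac{2(1+\eta)}{(1+\omega_{\mathcal R})\Lambda(0)}$. Take $n=1$, keep $\mathcal C_\pm$ and $\mathcal R$, and use
$$F_\pm(u,v):=\tfrac12\big(\sqrt q\,u\pm\sqrt{1-q}\,v\big)^2 .$$
Their average is $\min(q,1-q)$-strongly convex. Formula (14) holds with $\pi=\sqrt{q(1-q)}\,u+y$.

First take $\mathcal U_\pm=\mathrm{Id}$. The second-moment matrix of $(u,f,y)$ evolves by a linear map that depends continuously on $\lambda$. At $\lambda=0$, the states with $f=y=0$ give the eigenvalue
$$1-2sq+s^2(1+\omega_{\mathcal R})\,q\big((1+w)q+\omega(1-q)\big)>1 .$$
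So the spectral radius exceeds 1 for all $\lambda\le\lambda_0$, for some $\lambda_0\in(0,1)$. Rank-one positive semidefinite matrices span the symmetric matrices. Hence some initial state has a second moment with exponential growth rate above 1. The same holds for $u$, because $f$ and $y$ are stable linear filters of $u$.

For $\lambda>\lambda_0$, take instead $\mathcal U_\pm=B\cdot\mathrm{Id}$ and $\omega_0:=2/\lambda_0^2$. The conditional variance of $\pi'$ is at least $\lambda^2\omega_{\mathcal U}\pi^2\ge2\pi^2$. Starting from $\pi^0\ne0$, (14) again gives exponential growth. ∎

## Appendix D. Proof of Proposition 2

Use the normalization of Appendix B. Define $v^0:=h^0$, $v^{k+1}:=(1-\lambda)v^k+\lambda g^k$ and $n:=h-v$.

The gradients are linear, so $g^k-v^k$ is a deterministic affine function of the martingale increments in $x$. The vector $n^k$ is a linear function of the errors of the $\mathcal U_m^j$. These two families are uncorrelated: at equal times by conditional independence, and at different times by the martingale property. Hence $\mathbb E|e^k|^2=\mathbb E|g^k-v^k|^2+\mathbb E|n^k|^2$.

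Let $\sum$ denote the sum of expectations over $k<K$. The recursions for $|n|^2$ and $|v|^2$ give
$$(2-\lambda)\sum|n|^2\le\lambda\omega_{\mathcal U}\sum|e|^2,\qquad (2-\lambda)\sum|g-v|^2\le2\sum\langle g,g-v\rangle+\frac{|h^0|^2}\lambda .$$
Young's inequality then yields
$$\sum|e|^2\le\frac4{(2-\lambda)(2-\nu)}\sum|g|^2+O(1),$$
uniformly in $K$. Summing (6) bounds $\sum\langle\bar g,x\rangle$, and hence $\sum|x|^2$. ∎

## Appendix E. Proof of Theorem 3

Normalize as in Appendix B, and let $\sigma$ attain (5).

**(a)** Choose $\epsilon_0>0$ with $\gamma(\bar\Lambda+\epsilon_0)<2$. We use the Lyapunov function of Condat and Richtárik (2022) with a different weight:
$$\Psi:=|x|^2+\frac\rho\lambda\gamma^2(\sigma+\epsilon_0)|h|^2.$$
Conditionally on the current state, $\mathbb E|h'|^2\le(1-\lambda)|h|^2+\lambda|g|^2$. Write $|g|^2-|h|^2=2\langle g,e\rangle-|e|^2$, and maximize separately over $\bar e$ and $e_\perp$. This gives
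$$|\bar g|^2+w|\bar e|^2+\omega|e_\perp|^2+\sigma(|g|^2-|h|^2)\le\bar\Lambda|g|^2 .$$
With (6), we obtain
$$\mathbb E\Psi'\le\Psi-\rho\gamma\big(2-\gamma(\bar\Lambda+\epsilon_0)\big)\mu|x|^2-\rho\gamma^2\epsilon_0|h|^2,$$
which is a uniform linear contraction.

**(b)** Scaling down the functions reduces the effective stepsize. It is therefore enough to give an example at $\gamma=2/\bar\Lambda$, or at all $\gamma$ slightly above this value.

If $\bar\Lambda=\Lambda(1)$, Theorem 2 applies. This covers $w=0$ and $\bar\Lambda=4\omega$. From now on, assume $w>0$.

*A scalar example.* Let $M=d=1$, $F=\frac12|\cdot|^2$, $\omega_{\mathcal U}=4w$, $\lambda=1/(1+4w)$ and $\gamma=2\lambda$. With $B$ as in Appendix C, take $\mathcal U=B\cdot\mathrm{Id}$ and $\mathcal C=\frac{1+B}2\mathrm{Id}$, which satisfies (3). Suppose that $h=-x$. If $B=0$, the state is unchanged. Otherwise, both $x$ and $h$ change sign. So $|x^k|$ is constant. This example exists for every $w>0$, and settles the case $\bar\Lambda=1+4w$.

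*The remaining case.* The two terms in (5) are convex, with stationary points $2w$ and $2\omega$. If $\bar\Lambda\notin\{1+4w,4\omega\}$, they must be equal at $\sigma$, and $2w<\sigma<2\omega$. Then $0<\zeta<\omega$, so $\omega\ge1/4$ by assumption. Set
$$\alpha:=\frac w{\sigma-w}\in(0,1),\qquad \beta:=\frac\omega{\sigma-\omega}>1,\qquad q:=\frac{\beta^2-1}{\beta^2-\alpha^2}.$$
Equality of the two terms means $\sigma(\beta-\alpha)=1$. Also, $q\alpha^2+(1-q)\beta^2=1$. Substitution gives
$$\bar\Lambda=\frac{1+\beta}{\beta-\alpha}=q+wq(1+\alpha)^2+\omega(1-q)(1+\beta)^2. \tag{18}$$

Put $s:=\gamma q$, $\theta:=sw/\omega$ and $\lambda:=sw/\sigma$. At $\gamma=2/\bar\Lambda$, we have $s=2(\beta-1)/(\beta+\alpha)$, and $\theta<2-s$ is equivalent to $\alpha(\beta^2-1)<\beta(1+\alpha)^2$. This holds because $4\alpha\le(1+\alpha)^2$ and
$$\frac14\le\omega=\frac{\beta}{(1+\beta)(\beta-\alpha)}<\frac\beta{\beta^2-1}.$$
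Since also $0<\theta<s$, every $\gamma$ slightly above $2/\bar\Lambda$ satisfies
$$|1-s|<1-\theta<1,\qquad 0<\lambda<1. \tag{19}$$

Use the functions (13), with $b^2$ slightly below $q(1-q)$, and consider the states
$$x=(u,0),\qquad h_\pm=h_\pm(u):=(-\alpha qu,\ \mp\beta b|u|).$$
The choice of $q$ gives $|h_\pm|\le|g_\pm|$.

With the operators $\mathcal C_\pm$ of Appendix C, (18) shows that $\mathbb E|u'|^2/|u|^2$ tends to $1+s(\gamma\bar\Lambda-2)>1$ as $b^2\to q(1-q)$. We can therefore multiply their noise by a constant $a_1\in(0,1)$ so that
$$\mathbb E|u'|^2=|u|^2.$$

Multiply the noise further by an independent variable equal to $p^{-1/2}$ with probability $p$, and to $0$ otherwise. This preserves (3) and the last identity. By rotational invariance, the ratio $\mathbb E|u'|/|u|$ does not depend on $u\ne0$. It is continuous in $p\in(0,1]$, tends to $|1-s|$ as $p\to0$, and is at least $1-5/\sqrt n$ at $p=1$, by (15). For large $n$, (19) lets us choose $p$ so that
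$$\mathbb E|u'|=(1-\theta)|u|.$$

It remains to define $\mathcal U_\pm$. The input $e_\pm=((1+\alpha)qu,\pm(1+\beta)b|u|)$ determines $u$. Together with the randomness of $\mathcal C$, it determines $u'$. On such inputs, set$$\mathcal U_\pm(e_\pm):=\frac{h_\pm(u')-h_\pm(u)}\lambda,$$
and use the identity on all other inputs. This operator is unbiased, because $\mathbb Eu'=(1-s)u$, $\alpha s=\lambda(1+\alpha)$ and $\beta\theta=\lambda(1+\beta)$. Since $\mathbb E|h_\pm(u')|^2=|h_\pm|^2\le|g_\pm|^2$,
$$\lambda^2\,\mathbb E|\mathcal U_\pm(e_\pm)-e_\pm|^2\le(1-\lambda)|h_\pm|^2+\lambda|g_\pm|^2-|h_\pm+\lambda e_\pm|^2=\lambda(1-\lambda)|e_\pm|^2 .$$
So $\mathcal U_\pm$ has gain $\omega_{\mathcal U}=1/\lambda-1$. The form of the state is preserved, and $\mathbb E|x^k|^2=|x^0|^2$ for every $k$. ∎
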